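# Learning the Topology of Self-Intersecting Manifolds: Optimal Sample Complexity and the Special Role of the Euler Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the topology of a closed $d$-dimensional manifold from independent samples of its image under an unknown immersion into $\mathbb R^D$. The immersion has $k\ge2$ bounded derivatives, and its sheets may cross or touch. Suppose that the points within distance $r$ of another sheet have volume at most $Ar^\alpha$. We show that $\alpha=1/k$ is the exact threshold for learning. At or below it, no finite sample suffices to determine any Betti number once $A$ is large. Above it, a polynomial-time algorithm recovers the homotopy type from $A^{d/(k\alpha-1)}$ samples, up to a logarithmic factor, and this exponent is optimal. For uniform sampling with known volume, we further show that the Euler characteristic can be learned from polynomially many samples with no separation assumption at all. Up to scaling, it is the only real additive invariant with this property. Both sample bounds are independent of $D$.

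## 1 Introduction

Topological inference asks for the components, loops and higher-dimensional holes of the manifold behind a point cloud. In many models the data are images $X_i=f(Z_i)$ of latent states $Z_i\in M$ under a smooth map that is injective only locally. Distant states may then produce nearly identical observations, and the image $f(M)$ has a different topology from $M$. A single false connection between two sheets can change the answer.

Most guarantees exclude this situation by assuming an embedding with reach $\tau>0$. The sample complexity is then of order $\tau^{-d}\log(1/\tau)$ (Niyogi et al., 2008; Balakrishnan et al., 2013). Extensions to singular sets, such as Chazal et al. (2009), recover the topology of the image. Methods for intersecting manifolds (Arias-Castro et al., 2017; García Trillos et al., 2023) recover cluster labels under a lower bound on the intersection angle. Aamari and Berenfeld (2024) need no such bound to estimate supports and tangent spaces, but these targets do not say how the sheets are connected.

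The closest result is that of Tinarrage (2023), who recovers the homology of an immersed manifold by lifting the data to position–tangent space. That method tolerates noise and does not need to know $d$. Its guarantee requires distinct tangent planes at every self-intersection and a Lipschitz density. It also requires the points within distance $r$ of another sheet to have measure $O(r)$, and it comes with no lower bound. To our knowledge, three questions have remained open. How much separation between sheets is necessary? How many samples are needed? Can any topological information be learned with no separation? We answer these questions for noiseless samples, using a margin condition that replaces $O(r)$ by $Ar^\alpha$.

Our first contribution is a minimax lower bound; see Theorem 1. Learning a Betti number is impossible for $\alpha\le1/k$ and requires order $(A/\log A)^{d/(k\alpha-1)}$ samples otherwise. The proof hides the monodromy of a double cover in a band of random signs. It uses a percolation argument familiar from synchronization on grids (Abbe et al., 2018).

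Our second contribution is an algorithm that matches this bound up to logarithmic factors; see Theorem 2. Already for $k=2$, it removes Tinarrage's conditions on tangent planes and on the regularity of the density, and it lowers the margin exponent from $1$ to any $\alpha>1/2$. It combines local polynomial fitting (Aamari and Levrard, 2019), chains of polynomial pieces (Arias-Castro et al., 2010), and constrained paths (Babaeian et al., 2015; García Trillos et al., 2023). The main observation is that a chain with step $h$ can change sheets only if two sheets stay within $O(h^k)$ of each other for an entire step. A random straight segment rarely meets such a stretch.

Our third contribution shows that the Euler characteristic needs no margin; see Theorem 3. Under a curvature bound alone, neither the individual sheets nor their pointwise curvatures can be estimated uniformly. We instead build from the data a connection whose Gauss–Bonnet integrand depends only on position and tangent plane.

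Our fourth contribution is the converse; see Theorem 4. Every additive invariant learnable without a margin obeys a cut-and-paste relation of the kind studied by Karras et al. (1973), and is therefore a multiple of the Euler characteristic.

### 1.1 Notation and Assumptions

Fix integers $D>d\ge1$ and $k\ge2$. Let $M$ be a closed $d$-manifold, possibly disconnected or non-orientable, and let $f:M\to\mathbb R^D$ be a smooth immersion. The pulled-back metric defines the volume $\operatorname{vol}$, the balls $B_M(p,r)$, and the distance $d_M$, which is infinite between components. Write $T_p:=df(T_pM)$.

For $d$-planes $T,T'$ with orthogonal projectors $\Pi_T,\Pi_{T'}$, set $\angle(T,T'):=\|\Pi_T-\Pi_{T'}\|$. This equals the largest distance from a unit vector of $T$ to $T'$. Derivatives are measured in operator norm. Unless stated otherwise, $C,c>0$ depend only on $d$ and $k$.

**Assumption 1 (Local geometry).** Each $p\in M$ has an open neighborhood $U_p$ that $f$ maps diffeomorphically onto the graph parametrized by
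$$F_p(u)=f(p)+u+\varphi_p(u),\qquad u\in T_p,\quad |u|<1.$$
Here $\varphi_p$ takes values in $T_p^\perp$, $\varphi_p(0)=0$, $\nabla\varphi_p(0)=0$, and $\|\nabla^l\varphi_p\|\le1/100$ for $2\le l\le k$.

Every immersion satisfies this after a dilation, so the assumption only fixes the unit of length. It gives $B_M(p,1)\subset U_p$ and $\angle(T_q,T_p)\le1/100$ on $U_p$. For $q,q'\in U_p$, it also gives
$$d_M(q,q')\le1.01\,|f(q)-f(q')|,\qquad \angle(T_q,T_{q'})\le|f(q)-f(q')|/100.\tag{1}$$

**Assumption 2 (Sampling).** The observations are $X_i=f(Z_i)$. The $Z_i$ are independent with a density $\rho$ satisfying $V^{-1}\le\rho\le V$, where $V\ge2$. In particular, $\operatorname{vol}(M)\le V$.

The *gap* at $p$ is
$$\lambda(p):=\min\{|f(p)-f(q)|:\ d_M(p,q)\ge1/2\}.$$
By (1),
$$|f(p)-f(q)|<\lambda(p)\quad\Longrightarrow\quad d_M(p,q)\le1.01\,|f(p)-f(q)|.\tag{2}$$

**Assumption 3 (Margin).** For all $r>0$, $\operatorname{vol}\{\lambda\le r\}\le Ar^\alpha$.

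For example, two sheets that separate to order $m$ from a common submanifold of codimension $b$ give $\alpha=b/m$. If $\lambda(p)<0.49$, the minimizer $q$ has $d_M(p,q)>1/2$, so $f(p)-f(q)\perp T_q$. Thus $\lambda(p)$ is at least the normal reach of Tinarrage (2023), whose sublevel hypothesis therefore implies Assumption 3 with $\alpha=1$.

Let $\mathbf M_k(V)$ be the class of models $(M,f,\rho)$ satisfying Assumptions 1 and 2. Let $\mathbf M_k(V,A,\alpha)$ be the subclass that also satisfies Assumption 3. The Gromov–Hausdorff distance $d_{GH}$ is half the infimal distortion of a correspondence, with the convention $|\infty-\infty|=0$.

### 1.2 Main Results

Let $n_j^*(A)$ be the least $n$ for which some estimator returns the Betti number $\beta_j(M)$ with probability at least $3/4$ throughout $\mathbf M_k(V,A,\alpha)$.

**Theorem 1 (Minimax lower bound).** *Suppose that $\alpha\le D-d$ or $D\ge2d+1$. There exist $V_0(d,k)$ and constants $A_0,c_\alpha>0$, depending on $d,k,\alpha$, such that the following holds for $V\ge V_0$, $A\ge A_0$ and $0\le j\le d$.*

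1. *If $0<\alpha\le1/k$, then $n_j^*(A)=\infty$.*
2. *If $\alpha>1/k$, then $n_j^*(A)\ge c_\alpha(A/\log A)^{d/(k\alpha-1)}$.*

Above the threshold, nearly the same number of samples recovers the entire homotopy type.

**Theorem 2 (Recovery of the homotopy type).** *Let $\alpha>1/k$, $A\ge2$ and $\delta\in(0,1/2)$. There is an algorithm, which does not use $A$ or $\alpha$, that outputs a finite metric space $\widehat M$ with the following property. For every model in $\mathbf M_k(V,A,\alpha)$, if*
$$n\ge C(d,k,V,\alpha)\,A^{d/(k\alpha-1)}\log(A/\delta),$$
*then with probability at least $1-\delta$, $d_{GH}(\widehat M,M)\le3/100$ and the Vietoris–Rips complex of $\widehat M$ at scale $1$ is homotopy equivalent to $M$. For fixed $d,k,V$, the algorithm uses $\operatorname{poly}(n,D)$ arithmetic operations and convex feasibility problems of bounded size.*

We next drop the margin condition and keep only the curvature bound.

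**Theorem 3 (Euler characteristic without a margin).** *Let $\eta,\delta\in(0,1)$. There is an estimator $\widehat\theta$ such that, for every model in $\mathbf M_2(V)$ with constant density,*
$$n\ge(V/\eta)^{C(d)}\log(2/\delta)\quad\Longrightarrow\quad\mathbb P\left(\Big|\widehat\theta-\frac{\chi(M)}{\operatorname{vol}(M)}\Big|\le\eta\right)\ge1-\delta.$$
*In particular, if $\operatorname{vol}(M)$ is known, then $\chi(M)$ is recovered exactly from $\operatorname{poly}(V)\log(2/\delta)$ samples.*

The volume is needed in the last statement because two coincident copies of a manifold generate the same data as one copy.

An *additive invariant* assigns a real number $I(M)$ to each diffeomorphism class of closed $d$-manifolds, with $I(M\sqcup M')=I(M)+I(M')$. Call $I$ *learnable without a margin* if the following holds for all $V$ and $\eta>0$. Some estimator, given $\operatorname{vol}(M)$ and a fixed finite number of samples, has error at most $\eta$ with probability at least $3/4$ on every constant-density model in $\mathbf M_k(V)$.

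**Theorem 4 (Uniqueness of the Euler characteristic).** *Let $D\ge2d$ and $k\ge2$. An additive invariant is learnable without a margin if and only if it is a constant multiple of $\chi$.*

Section 2 proves the lower bound, Section 3 proves Theorem 2, and Section 4 proves Theorems 3 and 4. Section 5 lists the remaining questions. Appendix A states the auxiliary results that we use.

## 2 Minimax Lower Bound

We construct two priors, supported on the connected and the disconnected double covers of a torus. We then check that they lie in the model class and generate nearly the same data.

### 2.1 Construction of the Hypotheses

Set $b:=\min\{D-d,d+1\}$, so that $\alpha\le b$ or $b>d$. Let $1/\ell$ be an even integer, and let $w\ge1$ be an integer with $(w+1)\ell\le1/8$. Put $\Omega:=[-\frac12,\frac12]\times(\mathbb R/\mathbb Z)^{d-1}$. Fix three smooth functions:

- a bump $\zeta\ge0$ on $\mathbb R^d$ that is positive exactly on $(-1,1)^d$;
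- a ramp $\gamma\ge0$ on $\mathbb R$ that is positive exactly on $(0,\infty)$, with $\gamma(t)=t^k$ for $t\ge1$;
- a cutoff $0\le\omega\le1$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac13,\frac13]$.

The *sites* are the lattice points $v\in\{1,\dots,w\}\times(\mathbb Z/\ell^{-1}\mathbb Z)^{d-1}$ and two symbols $\mathsf L,\mathsf R$. Their profiles on $\Omega$ are
$$\begin{aligned}
a_v(x)&=\ell^k\zeta(x/\ell-v),\\
a_{\mathsf L}(x)&=\omega(x_1)\,\ell^k\gamma(1-x_1/\ell)+(1-\omega(x_1))\mathbf 1_{\{x_1<0\}},\\
a_{\mathsf R}(x)&=\omega(x_1)\,\ell^k\gamma(x_1/\ell-w)+(1-\omega(x_1))\mathbf 1_{\{x_1>0\}}.
\end{aligned}$$
Thus $a_{\mathsf L}>0$ exactly on $\{x_1<\ell\}$, and $a_{\mathsf R}>0$ exactly on $\{x_1>w\ell\}$. Some profile is positive at every point.

Take vectors $e_*$ and $(e_z)_{z\in\{0,1\}^d}$ in $\mathbb R^b$, to be chosen in Lemma 5. For signs $\sigma$ indexed by the sites, with $\sigma_{\mathsf L}=1$, define
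$$\psi_\sigma:=(a_{\mathsf L}+\sigma_{\mathsf R}a_{\mathsf R})\,e_*+\sum_v\sigma_va_v\,e_{v\bmod2}.$$
Form $M_\sigma$ from $\Omega\times\{\pm1\}$ by gluing $(\frac12,y,\varsigma)$ to $(-\frac12,y,\sigma_{\mathsf R}\varsigma)$. Then $(x,\varsigma)\mapsto\varsigma\psi_\sigma(x)$ is smooth on $M_\sigma$. The manifold consists of two $d$-tori if $\sigma_{\mathsf R}=1$ and of one if $\sigma_{\mathsf R}=-1$. Its Betti number $\beta_j$ is accordingly $2\binom dj$ or $\binom dj$.

Fix an embedding $E:\mathbb T^d\to\mathbb R^{d+1}\subset\mathbb R^{d+b}$ and a smooth orthonormal normal frame $\nu(x):\mathbb R^b\to\mathbb R^{d+b}$. For constants $\kappa,\Lambda>0$, set
$$f_\sigma(x,\varsigma):=\Lambda\big(E(x)+\kappa\,\varsigma\,\nu(x)\psi_\sigma(x)\big).$$
Latent points $(x,\varsigma)$ are drawn uniformly from $\Omega\times\{\pm1\}$.

### 2.2 Verification of the Testing Conditions

**Lemma 5 (Feasibility).** *The vectors and the constants $\kappa,\Lambda$ can be chosen independently of $\ell,w,\sigma$ so that all these models belong to $\mathbf M_k(V_0,A,\alpha)$ with $A=C_\alpha\max\{1,w\ell^{1-k\alpha}\}$.*

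*Proof.* We first choose the vectors. The band $\{0\le x_1\le(w+1)\ell\}$ is a union of lattice cubes of side $\ell$. Near each cube, after translation and rescaling, $\ell^{-k}\psi_\sigma$ belongs to a finite list of smooth functions that does not depend on $\ell,w,\sigma$.

Each function in the list is linear in $(e_*,(e_z))$. Profiles attached to the same vector are never positive simultaneously, so at every point some vector has a nonzero coefficient. By parametric transversality, for almost every choice of the vectors, zero is a regular value of every function in the list. Fix such a choice with $e_*\ne0$.

The fraction of a cube on which $|\psi_\sigma|\le t\ell^k$ is then at most $Ct^b$. If $b>d$, there are no zeros, and this fraction vanishes for $t<c$. In both cases it is at most $C_\alpha t^\alpha$. At distance $t>0$ from the band, $|\psi_\sigma|\ge c(\ell+t)^k$. Hence
$$\begin{aligned}
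\operatorname{Leb}\{|\psi_\sigma|\le r\}&\le C_\alpha w\ell^{1-k\alpha}r^\alpha+C\min\{1,r^{1/k}\}\mathbf 1_{\{r\ge c\ell^k\}}\\
&\le C_\alpha\max\{1,w\ell^{1-k\alpha}\}\,r^\alpha.
\end{aligned}\tag{3}$$

The $C^k$ norms of the $\psi_\sigma$ are uniformly bounded. For small $\kappa$, the maps $f_\sigma/\Lambda$ therefore have uniformly injective differentials and uniformly bounded $C^k$ norms. The inverse function theorem gives graph representations on tangent discs of a uniform radius. A large $\Lambda$ yields Assumption 1, and a large $V_0$ yields Assumption 2.

By (3), it remains to show that $\lambda(x,\varsigma)\ge c|\psi_\sigma(x)|$. For small $\kappa$, the construction lies in a tube on which $(x,z)\mapsto E(x)+\nu(x)z$ is bi-Lipschitz. Take two points at intrinsic distance at least $1/2$, with base points $x,x'\in\mathbb T^d$. If $|x-x'|\ge c$, their images are at distance at least a positive constant, which suffices because $\psi_\sigma$ is bounded. Otherwise they lie on opposite local branches $\pm\psi$. Their images are then at distance at least
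$$c\big(|x-x'|+|\psi(x)+\psi(x')|\big)\ge c'|\psi(x)|,$$
since $\psi$ is uniformly Lipschitz. ∎

Let $\mathbb P_\pm$ be the law of $n$ observations when $\sigma_{\mathsf R}=\pm1$ and the lattice signs are independent and uniform.

**Lemma 6 (Total variation bound).** $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le\ell^{1-d}(6^dn\ell^d)^w$.

*Proof.* Condition on the base points $x^{(1)},\dots,x^{(n)}$, whose law is the same under both hypotheses. Join two sites if both profiles are positive at some $x^{(i)}$. The sites active at any one sample form a nonempty clique.

Suppose that the component of $\mathsf R$ does not contain $\mathsf L$. Flip the signs of all sites in this component, and flip $\varsigma_i$ for every sample whose clique lies in it. This is a bijection between the equally likely sign configurations of the two hypotheses. It preserves each $\varsigma_i\psi_\sigma(x^{(i)})$, and hence the data. The total variation is therefore at most the probability that $\mathsf L$ is connected to $\mathsf R$.

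A shortest connecting path enters the lattice in layer $1$ and visits at least $w$ lattice sites. Its edges are witnessed by distinct samples, because a repeated witness would create a shortcut. There are at most $\ell^{1-d}3^{dw}$ choices for its first $w$ lattice sites, and at most $n^w$ choices for the witnesses of the edges entering them. Each witness must fall in a set of measure $(2\ell)^d$. A union bound completes the proof. ∎

### 2.3 Proof of Theorem 1

An estimator of $\beta_j$ is a test between $\mathbb P_+$ and $\mathbb P_-$. Its worst-case error probability is thus at least $(1-\operatorname{TV}(\mathbb P_+,\mathbb P_-))/2$.

If $\alpha\le1/k$, take $w=1$. By Lemma 5, the models are feasible for $A\ge C_\alpha$ and every $\ell$. By Lemma 6, the total variation is at most $6^dn\ell$, which tends to zero with $\ell$ for each fixed $n$.

If $\alpha>1/k$, take $w=\lceil d\log(1/\ell)\rceil$, and let $1/\ell$ be the largest even integer below $c_\alpha(A/\log A)^{1/(k\alpha-1)}$. For small $c_\alpha$ and large $A$, we have $(w+1)\ell\le1/8$ and the models are feasible. If $n\le\ell^{-d}/(6^de)$, the total variation is at most $\ell\le1/16$, so the error probability exceeds $1/4$. ∎

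## 3 Recovery of the Homotopy Type

After doubling the sample size, we may use $X_1,\dots,X_n$ as *design points* and reserve $n$ independent observations as *landmarks*. The design points are used to decide which pairs of landmarks are neighbors on the same sheet. All arbitrary choices below follow a fixed measurable rule.

### 3.1 Preliminary Local Estimates

Let $p_1,\dots,p_N$ be a maximal $1/10$-separated subset of $M$, and put $U_j:=U_{p_j}$. Balls of radius $t\le1$ have volume at least $ct^d$. Hence $N\le CV$, and each component has diameter at most $CV$. On the Euclidean ball $B(f(p_j),1)$, define
$$\Phi_j(z):=z-F_{p_j}\big(\Pi_{T_{p_j}}(z-f(p_j))\big).$$
This map vanishes on $f(U_j)$, and its derivatives of orders $1,\dots,k$ are bounded by $2$. Let $q_j(z)\in U_j$ be the point with $f(q_j(z))=z-\Phi_j(z)$. The map $q_j$ is $2$-Lipschitz.

**Lemma 7 (Tilted charts).** *Suppose that $\angle(T,T_p)\le2/5$, and let $\pi(q):=\Pi_T(f(q)-f(p))$. Then $|\pi(q)-\pi(q')|\ge d_M(q,q')/2$ on $U_p$. The inverse $\Gamma$ of $\pi|_{U_p}$ is defined on $\{|u|<1/4\}$ and maps this disc into $B_M(p,1/2)$. Moreover,*
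$$f(\Gamma(u))=f(p)+u+g(u),\qquad g(u)\in T^\perp,$$
*where $\|\nabla g(u)\|\le2\angle(T,T_{\Gamma(u)})\le1$ and $\|\nabla^lg\|\le C$ for $l\le k$.*

*Proof.* Every chord or tangent vector $v$ of $f(U_p)$ satisfies $|v-\Pi_Tv|\le0.41|v|$, and so $|\Pi_Tv|\ge0.9|v|$. With (1), this gives the first claim and shows that $\pi$ is a local diffeomorphism. The boundary of $B_M(p,1/2)$ is mapped outside the disc of radius $1/4$, so the image of this ball contains the disc. The slope of $g$ is the tangent of an angle whose sine is $\angle(T,T_{\Gamma(u)})\le0.41$. The remaining bounds follow by differentiating the inverse map. ∎

We use a constant $C_0(d,k)$, fixed in Lemma 8, and then a sufficiently large constant $C_1(d,k)$. The generic constants below do not depend on $C_1$. Set
$$K:=\lceil C_1V^{k-1}\rceil,\qquad 0<h\le\frac1{100K},\qquad\varepsilon:=Kh^k\le\frac h{100}.$$
Let $\mathcal E$ be the event that every point of $M$ is within intrinsic distance $h/K$ of some $Z_i$, $i\le n$.

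A *frame* $(x,T)$ consists of a point and a $d$-plane with an orthonormal basis. For $z\in T$, divide the cube $Q(z):=z+[-h,h]^d\subset T$ into $K^d$ congruent closed subcubes. A polynomial $P:T\to T^\perp$ of degree less than $k$ is *supported at $z$* if

- $\|\nabla^lP(z)\|\le C_0$ for $1\le l<k$; and
- each subcube contains a point $u=\Pi_T(X_i-x)$ with $|x+u+P(u)-X_i|\le C_0h^k$.

We call these design points *witnesses*.

**Lemma 8 (True sheets are supported).** *On $\mathcal E$, the following holds for every $p\in M$, with $x=f(p)$.*

*(a) If $\angle(T,T_p)\le2/5$ and $|z|\le1/5$, the Taylor polynomial of $g$ at $z$ of degree $k-1$ is supported at $z$. It is within $C_0h^k\le\varepsilon$ of $g$ on $Q(z)$.*

*(b) Some $d$-plane $T$ spanned by $d$ of the vectors $X_i-x$ satisfies $\angle(T,T_p)\le2\sqrt d\,h$. If $k=2$, the zero polynomial is supported at $0$ in this frame.*

*Proof.* For a subcube with center $u_0$, choose $Z_i$ within $h/K$ of $\Gamma(u_0)$. Then $Z_i\in U_p$, the point $u=\pi(Z_i)$ lies in the subcube, and $X_i=x+u+g(u)$. Taylor's theorem gives (a) for large $C_0$.

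For (b), let $e_1,\dots,e_d$ be an orthonormal basis of $T_p$. Choose a latent point within $h/K$ of the point of $U_p$ above each $he_l$. The corresponding observations are $x+u_l+\varphi_p(u_l)$, with $|u_l/h-e_l|\le1/K$ and $|\varphi_p(u_l)|\le h^2$. Since $K\ge2\sqrt d$, the matrix with columns $u_l/h$ has least singular value at least $1/2$. The span is therefore a graph over $T_p$ of slope at most $2\sqrt d\,h$. In this frame $g(0)=0$ and $\|\nabla g(0)\|\le Ch$, so $|g|\le Ch^2$ on $Q(0)$. Enlarging $C_0$ gives the last claim. ∎

The witnesses of a polynomial may come from many different sheets. The next lemma shows that the polynomial nevertheless follows one of them.

**Lemma 9 (Supported polynomials follow a sheet).** *Let $P$ be supported at $z$ in any frame $(x,T)$, and put $F(u):=x+u+P(u)$. There is an index $j$ such that $F(Q(z))\subset B(f(p_j),1/5)$ and $q(u):=q_j(F(u))$ satisfies, for $u,u'\in Q(z)$,*
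$$|f(q(u))-F(u)|\le\varepsilon,\qquad d_M(q(u),q(u'))\le Ch,\qquad\angle(T,T_{q(u)})\le\|\nabla P(u)\|+\varepsilon/h.$$

*Proof.* For some $j$, at least $K^d/N$ subcubes have a witness whose latent point is within $1/10$ of $p_j$. The derivatives of $F$ on $Q(z)$ are bounded by $C$. This gives the inclusion and the second inequality.

Let $\Psi:=\Phi_j\circ F$, and let $\Psi_0$ be its Taylor polynomial at $z$ of degree $k-1$. On $Q(z)$,
$$|\Psi-\Psi_0|+h\|\nabla(\Psi-\Psi_0)\|\le Ch^k.$$
Since $\Phi_j$ vanishes at the selected witnesses, $|\Psi_0|\le Ch^k$ at one point of each selected subcube. Put $S:=\sup_{Q(z)}|\Psi_0|$. By the Markov inequality (A.1), $|\Psi_0|\le Ch^k+CS/K$ throughout these subcubes. They occupy a fraction at least $1/N$ of $Q(z)$, so the Remez inequality (A.1) gives
$$S\le(4dN)^{k-1}(Ch^k+CS/K).$$
For large $C_1$, the last term is absorbed and $S\le CN^{k-1}h^k$. Applying the Markov inequality again yields
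$$|\Psi|+h\|\nabla\Psi\|\le CN^{k-1}h^k\le\varepsilon.$$
The first inequality follows because $f\circ q=F-\Psi$. The third follows because $v+(\nabla P-\nabla\Psi)v\in T_{q(u)}$ for every $v\in T$. ∎

### 3.2 Tracking a Sheet along a Segment

An *anchor* at a landmark $x=f(p)$ is a pair $(\widehat T_x,P_0)$ with the following properties:

- the $d$-plane $\widehat T_x$ is spanned by $d$ of the vectors $X_i-x$;
- $P_0$ is supported at $0$ in the frame $(x,\widehat T_x)$;
- $P_0(0)=0$ and $\|\nabla P_0(0)\|\le1/20$.

On $\mathcal E$, anchors exist by Lemma 8. We select one using only $x$ and the design points.

Define the bad set $\mathcal B:=\{\lambda\le6\varepsilon\}$. If $p\notin\mathcal B$, then Lemma 9 and (2) give $q(0)\in U_p$, and hence
$$\angle(\widehat T_x,T_p)\le\tfrac1{20}+\tfrac1{100}+\tfrac1{100}\le\tfrac1{10}.\tag{4}$$

Fix $r\le1/10$. An ordered pair of landmarks $x=f(p)$, $y=f(p')$ is tested in the frame $(x,T)$, where $T=\widehat T_x$.

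1. **Screen.** Reject unless $|x-y|\le r$ and $\angle(\widehat T_x,\widehat T_y)\le1/4$.
2. **Subdivide.** Put $u_*:=\Pi_T(y-x)$ and $L:=\lfloor|u_*|/h\rfloor$. For $0\le i\le L$, let $z_i$ be the point of $[0,u_*]$ at distance $ih$ from $0$.
3. **Track.** For $i=1,\dots,L$, choose any $P_i$ supported at $z_i$ with $|P_i-P_{i-1}|\le3\varepsilon$ on $[z_{i-1},z_i]$. Reject if there is none.
4. **Compare.** Accept if $|x+u_*+P_L(u_*)-y|\le2\varepsilon$, and reject otherwise.

For $p\notin\mathcal B$, inequality (4) lets us use the maps $\pi,\Gamma,g$ of Lemma 7. Call the pair *obstructed* if it passes the screen and $\Gamma$ maps an entire segment $[z_{i-1},z_i]$ into $\mathcal B$. An unobstructed path may still cross other sheets.

**Lemma 10 (Correctness of the test).** *On $\mathcal E$, suppose that $p,p'\notin\mathcal B$ and that the pair is not obstructed. If $d_M(p,p')\le r$, the test accepts. If the test accepts, then $p'\in U_p$.*

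*Proof.* Call a polynomial $P$ supported at $z$, with $|z|\le r$, *faithful* if $|P-g|\le2\varepsilon$ on $Q(z)$. We claim that $P$ is faithful whenever some $u\in Q(z)$ satisfies
$$\Gamma(u)\notin\mathcal B,\qquad|P(u)-g(u)|\le5\varepsilon.\tag{5}$$
Indeed, Lemma 9 gives $|f(q(u))-f(\Gamma(u))|\le6\varepsilon<\lambda(\Gamma(u))$. By (2), $d_M(q(u),\Gamma(u))\le7\varepsilon$. For every $u'\in Q(z)$, it follows that $d_M(q(u'),p)\le Ch+7\varepsilon+1/2<1$, so $q(u')\in U_p$. Its projection $u'':=\pi(q(u'))$ satisfies $|u''-u'|\le\varepsilon$. Hence $q(u')=\Gamma(u'')$ and $|P(u')-g(u'')|\le\varepsilon$. The claim follows because $g$ is $1$-Lipschitz.

Suppose that the pair passes the screen. The anchor $P_0$ satisfies (5) at $u=0$. Assume that $P_{i-1}$ is faithful. The segment $[z_{i-1},z_i]$ lies in $Q(z_{i-1})\cap Q(z_i)$, so the Taylor polynomial from Lemma 8(a) is an admissible choice for $P_i$. Every admissible choice is within $5\varepsilon$ of $g$ on the segment. Some point of the segment is mapped outside $\mathcal B$, so $P_i$ is faithful by (5). Thus the tracking step finishes, and $P_L$ is faithful on $Q(z_L)$, which contains $u_*$.

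If $d_M(p,p')\le r$, the pair passes the screen by (4). In that case $p'=\Gamma(u_*)$, and the test accepts. Conversely, acceptance gives $|f(\Gamma(u_*))-f(p')|\le4\varepsilon<\lambda(p')$. By (2), $d_M(p,p')\le1/2+5\varepsilon<1$. ∎

**Lemma 11 (Obstructions are rare).** *Condition on a design sample in $\mathcal E$, and draw $p,p'$ independently from $\rho$. The hypotheses of Lemma 10 fail with probability at most $CV^3\operatorname{vol}(\mathcal B)/h$.*

*Proof.* An endpoint lies in $\mathcal B$ with probability at most $2V\operatorname{vol}(\mathcal B)$. Now fix $p\notin\mathcal B$, which also fixes $T$ and $\Gamma$.

Suppose that $p'\notin\mathcal B$ and that the pair passes the screen. By (4), $\angle(T,T_{p'})\le0.35$. Thus $p'$ belongs to a chart $U_j$ with $\angle(T,T_{p_j})\le2/5$. On each such chart, $\Pi_T\circ f$ shrinks distances by a factor of at most $2$, by Lemma 7. The law of $u_*$, restricted to this event, therefore has Lebesgue density at most $2^dNV$.

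Let $\mathcal L(u)$ be the length of $\{v\in[0,u]:\Gamma(v)\in\mathcal B\}$. An obstruction implies $\mathcal L(u_*)\ge h$. Polar coordinates and Lemma 7 give
$$\int_{|u|\le r}\mathcal L(u)\,du\le\int_{|v|\le r}\frac{\mathbf 1_{\mathcal B}(\Gamma(v))}{|v|^{d-1}}\,dv\le C\int_{\mathcal B\cap B_M(p,1/2)}\frac{d\operatorname{vol}(q)}{d_M(p,q)^{d-1}}.$$
By Markov's inequality for probabilities, the conditional probability of an obstruction with $p'\notin\mathcal B$ is at most $CV^2/h$ times the last integral. That integral no longer involves $T$. For each $q$,
$$\int_{B_M(q,1/2)}d_M(p,q)^{1-d}\rho(p)\,d\operatorname{vol}(p)\le CV.$$
Averaging over $p$ and applying Fubini's theorem proves the lemma. ∎

### 3.3 Proof of Theorem 2

**One round.** Set $r=c/V$ with $c$ small. By (A.2), we can choose $m=m(d,V)$ so that the latent points of $m$ landmarks form an $r^2$-net with probability at least $9/10$. A *round* draws $m$ landmarks and tests all ordered pairs. It joins each accepted pair by an edge of length $|x-y|$, and returns the shortest-path metric $\widehat d$.

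Call the round *good* if the net property holds and every pair satisfies the hypotheses of Lemma 10. By Lemma 11, on $\mathcal E$ a round is good with probability at least $4/5$, provided that
$$\operatorname{vol}\{\lambda\le6Kh^k\}\le c\,m^{-2}V^{-3}h.\tag{6}$$

In a good round, we compare the two metrics as in Bernstein et al. (2000). For an accepted pair, $p'\in U_p$. Lifting the radial segment in this chart gives $d_M(p,p')\le(1+r^2)|x-y|$. Hence $d_M\le(1+r^2)\widehat d$ on the landmarks.

Conversely, divide a minimizing geodesic between two landmarks into at most $2d_M/r+1$ pieces of length at most $r/2$. Replace each division point by a landmark within distance $r^2$. Consecutive landmarks are within intrinsic distance $r$, so they are equal or joined. Therefore
$$\widehat d\le d_M+2r^2(2d_M/r+1).$$
Since components have diameter at most $CV$, the output of a good round is within Gromov–Hausdorff distance $CVr\le1/100$ of $M$.

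**Amplification.** Run $\lceil6\log(2/\delta)\rceil$ rounds with fresh landmarks. Given a design sample in $\mathcal E$, Hoeffding's inequality shows that more than half are good with probability at least $1-\delta/2$. Let $\widehat M$ be any output that is within distance $2/100$ of more than half of the outputs. Every good round qualifies, and any qualifying output is within $2/100$ of a good one. Thus $d_{GH}(\widehat M,M)\le3/100$. The homotopy equivalence follows from (A.3).

**Choice of scale.** Take $h=C_2(\log(n/\delta)/n)^{1/d}$. For a large $C_2(d,k,V)$, (A.2) gives $\mathbb P(\mathcal E^c)\le\delta/2$. By Assumption 3, condition (6) holds if
$$A(6K)^\alpha h^{k\alpha-1}\le c\,m^{-2}V^{-3}.$$
The stated sample size ensures this inequality. It also ensures that $h\le1/(100K)$ and that there are enough landmarks.

**Computation.** There are at most $n^d$ candidate planes at each landmark and at most $n^{K^d}$ tuples of witnesses. For a fixed tuple, all constraints on the next polynomial are convex. They are preserved when its coefficients are projected onto the span of the normal parts of the witnesses and the coefficients of the preceding polynomial. Each feasibility problem therefore has bounded size. The Gromov–Hausdorff comparisons involve only spaces with $m$ points. ∎

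**Remark 12.** The proof uses the margin only through the single-scale condition (6). For an embedded model in $\mathbf M_k(V)$ with reach $\tau\le1/10$, normal chords have length at least $2\tau$, so $\lambda\ge2\tau$. Order $\tau^{-d/k}\log(1/(\tau\delta))$ samples then suffice. This improves on the exponent $d$ whenever the reach is small because of a bottleneck and the curvature stays bounded.

## 4 Topological Inference without a Margin

The Euler characteristic vanishes in odd dimensions, so in proving Theorem 3 we assume that $d$ is even. We use Section 3.1 with $k=2$ and work on $\mathcal E$. Choose $s=c/V$ so that $Ns\le1/100$, and take $h$ small enough that $Kh+\sqrt h<s/2$.

Call a $d$-plane $T$ *fitted at $x$* if it is spanned by $d$ of the vectors $X_i-x$ and the zero polynomial is supported at $0$ in the frame $(x,T)$. Similar slab tests are used by Aamari and Berenfeld (2024). Lemmas 8 and 9 give two facts.

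- **(F1)** For every $p$, some plane fitted at $f(p)$ is within $Kh$ of $T_p$.
- **(F2)** If $T$ is fitted at $x$, then for some $j$ we have $|x-f(p_j)|<1/5$, $|\Phi_j(x)|\le Kh^2$, and $\angle(T,T_{q_j(x)})\le Kh$.

### 4.1 A First-Order Gauss–Bonnet Formula

A fitted plane may belong to the wrong sheet. However, sheets that are very close are also nearly parallel at most points.

**Lemma 13 (Tangent planes without separation).** *Outside a subset of $M$ of volume at most $CV^2Kh$, every plane $T$ fitted at $f(p)$ satisfies $\angle(T,T_p)\le Kh+\sqrt h$.*

*Proof.* Choose $i$ with $d_M(p,p_i)\le1/10$, and write $f(p)=F_{p_i}(u)$. Let $j$ be given by (F2), and put $\Psi:=\Phi_j\circ F_{p_i}$ and $t:=\sqrt h$. The map $F_{p_i}-\Psi$ takes values in $f(U_j)$. If $\|\nabla\Psi(u)\|\le t$, it follows that $\angle(T_p,T_{q_j(f(p))})\le t$, which gives the conclusion.

For each of the $N^2$ pairs $(i,j)$, it remains to bound the measure of
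$$\{|u|\le\tfrac1{10}:\ |F_{p_i}(u)-f(p_j)|<\tfrac15,\ \ |\Psi(u)|\le Kh^2,\ \ \|\nabla\Psi(u)\|>t\}.$$
Cover this set by $Ct^{-d}$ balls of radius $t/2$ centered in it. On each ball $\|\nabla^2\Psi\|\le1$. Hence there are unit vectors $e,v$ with $\partial_v\langle e,\Psi\rangle\ge t/2$ throughout the ball. Within the ball, each line parallel to $v$ meets the set in length at most $4Kh^2/t$. The total measure is at most $Ct^{-d}\,t^{d-1}Kh^2/t=CKh$. ∎

We next approximate the tangent bundle by averaging projectors, a standard device for discrete vector bundles (see Scoccola and Perea, 2023). We first make the projectors locally constant along every sheet. All derivatives then fall on a known partition of unity.

**Lemma 14 (First-order formula).** *The design points determine a function $H(x,T)$ such that*
$$\chi(M)=\int_MH(f(p),T_p)\,d\operatorname{vol}(p).\tag{7}$$
*Moreover, $|H(f(p),T)|\le CV^{2d}$ for all $T$, and*
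$$|H(f(p),T)-H(f(p),T_p)|\le CV^{2d}\angle(T,T_p)\qquad\text{if }\angle(T,T_p)<s.$$

*Proof.* **Partition of unity.** Let $\{y_a\}$ be a maximal $s$-separated subset of the design points in $\mathbb R^D$. Every point of $f(M)$ is within $2s$ of some $y_a$. Fix a smooth function $0\le\zeta\le1$ that equals $1$ on $[0,2]$ and vanishes on $[3,\infty)$. Near $f(M)$, set
$$\omega_a(x):=\frac{\zeta(|x-y_a|/s)}{\sum_{a'}\zeta(|x-y_{a'}|/s)}.$$
Each chart contributes at most $C$ centers to a ball of radius $3s$. Thus $\sum_a|\nabla\omega_a|\le CN/s\le CV^2$ on $f(M)$.

**Clusters of planes.** Let $\mathcal T_a$ be the finite set of all planes fitted at design points within $4s$ of $y_a$. Link two members if their distance is at most $4s$, and choose a representative of each connected cluster.

By (F2), each member is within $s$ of a plane $T_q$, where $q\in U_j$ for some $j$ and $|f(q)-y_a|\le5s$. By (1), any two members with the same $j$ are linked. A shortest chain therefore contains at most two members for each $j$, and clusters have diameter at most $8Ns$.

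If $T$ is at distance less than $2s$ from a member of $\mathcal T_a$, let $c_a(T)$ be the representative of that member's cluster. This is well defined and locally constant in $T$. It satisfies
$$\angle(T,c_a(T))\le10Ns\le1/10.$$
If $|f(p)-y_a|<3.5s$, apply (F1) at a latent design point within $h/K$ of $p$. This shows that $T_p$ is within $s$ of $\mathcal T_a$. Hence $c_a(T_p)$ is defined, and
$$c_a(T)=c_a(T_p)\qquad\text{whenever }\angle(T,T_p)<s.\tag{8}$$

**Definition of $H$.** Fix $x\in f(M)$ and $T$. If $c_a(T)$ is undefined for some $a$ with $|x-y_a|\le3s$, put $H(x,T)=0$. Otherwise, for $x'$ near $x$, set
$$S(x'):=\sum_{a:\,|x-y_a|\le3s}\omega_a(x')\,\Pi_{c_a(T)}.$$
This matrix is within $1/10$ of $\Pi_T$. Its spectral projector $\Theta(x')$ for the eigenvalues above $1/2$ has rank $d$ and is within $1/5$ of $\Pi_T$. The resolvent formula gives $\|\nabla\Theta(x)\|\le CV^2$.

Let $\iota:T\to\operatorname{Im}\Theta(x)$ be the isometric factor in the polar decomposition of $\Theta(x)|_T$. For an orthonormal basis $e_1,\dots,e_d$ of $T$, define
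$$\begin{aligned}
\mathsf K_{il}(u,v)&:=\big\langle\iota e_i,\,[\partial_u\Theta(x),\partial_v\Theta(x)]\,\iota e_l\big\rangle,\\
H(x,T)&:=(2\pi)^{-d/2}\operatorname{Pf}(\mathsf K)(e_1,\dots,e_d).
\end{aligned}$$
This does not depend on the basis, since reversing orientation changes the signs of both the Pfaffian and its evaluation.

The expression has degree $d$ in $\nabla\Theta$, which gives the bound on $|H|$. When $\angle(T,T_p)<s$, the planes $T$ and $T_p$ produce the same $\Theta$, by (8). They admit orthonormal bases within $C\angle(T,T_p)$ of each other, and the images of these bases under the polar factors are equally close. This gives the Lipschitz bound.

**The integral formula.** Let $\Theta_p$ be the projector obtained at $(x,T)=(f(p),T_p)$. Each $c_a(T_p)$ is locally constant in $p$ on $\{|f(p)-y_a|<3.5s\}$. Hence $p\mapsto\Theta_p$ is smooth on $M$, and its differential is the restriction of $\nabla\Theta(x)$ to $T_p$.

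The bundle $\operatorname{Im}\Theta_p$ carries the metric connection $\Theta\,d$, whose curvature is $\Theta[\partial_u\Theta,\partial_v\Theta]\Theta$. The maps $\iota$ identify this bundle isometrically with $TM$. Thus $\mathsf K$ is the curvature matrix of a metric connection on $TM$, and (7) follows from (A.4). ∎

### 4.2 Proof of Theorem 3

At each of the $n$ landmarks $x$, choose any fitted plane $\widehat T_x$. Let $\widehat\theta$ be the average of $H(x,\widehat T_x)$. Since $\rho=1/\operatorname{vol}(M)\le V$, Lemmas 13 and 14 give, on $\mathcal E$,
$$\Big|\mathbb E[\widehat\theta\mid Z_1,\dots,Z_n]-\frac{\chi(M)}{\operatorname{vol}(M)}\Big|\le CV^{2d}\big(Kh+\sqrt h+V^3Kh\big).$$
Here $K=\lceil C_1V\rceil$. Taking $h=(\eta/V)^{C'}$ with a large $C'(d)$ meets all restrictions on $h$ and makes this bias at most $\eta/2$.

For $n\ge(V/\eta)^{C(d)}\log(2/\delta)$, (A.2) gives $\mathbb P(\mathcal E^c)\le\delta/2$. The summands are conditionally independent and bounded by $CV^{2d}$. By Hoeffding's inequality, their average deviates from its conditional mean by more than $\eta/2$ with probability at most $\delta/2$. For exact recovery, take $\eta=1/(3V)$ and round $\operatorname{vol}(M)\widehat\theta$ to the nearest integer. ∎

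### 4.3 Proof of Theorem 4

Multiples of $\chi$ are learnable by Theorem 3, since $\mathbf M_k(V)\subset\mathbf M_2(V)$. Conversely, suppose that $I$ is learnable.

Let $W,W',Y,Y'$ be compact $d$-manifolds whose boundaries are identified with a closed manifold $\Sigma$. Fix an immersion $E:\Sigma\to\mathbb R^{D-1}$. Map collars of the boundaries of $W,W'$ by $(y,t)\mapsto(E(y),-t)$, and those of $Y,Y'$ by $(y,t)\mapsto(E(y),t)$. By (A.5), these maps extend to immersions of the four pieces. They glue to smooth immersions of both
$$(W\cup Y)\sqcup(W'\cup Y')\qquad\text{and}\qquad(W\cup Y')\sqcup(W'\cup Y).$$
After a common dilation, both uniform models belong to $\mathbf M_k(V)$ for some $V$. They have the same volume and the same law of observations. Their values of $I$ therefore differ by at most $2\eta$ for every $\eta>0$. By additivity,
$$I(W\cup Y')-I(W\cup Y)=I(W'\cup Y')-I(W'\cup Y).\tag{9}$$

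The rest is the classical surgery argument for cut-and-paste invariants (see Karras et al., 1973). Attaching a $j$-handle to a $(d+1)$-manifold changes its boundary by replacing $Y=S^{j-1}\times B^{d+1-j}$ with $Y'=B^j\times S^{d-j}$. Here $B^j$ is the closed ball, $S^{-1}=\varnothing$, and $I(\varnothing)=0$. By (9), the resulting change of $I$ is a number $c_j$ that depends only on $j$.

We have $c_0=I(S^d)$. A cancelling pair of handles of indices $j$ and $j+1$ leaves the boundary unchanged, so $c_j+c_{j+1}=0$. Hence $c_j=(-1)^jI(S^d)$. Building $M\times[0,1]$ from the empty set with $n_j$ handles of index $j$ gives
$$2I(M)=I(S^d)\sum_j(-1)^jn_j=I(S^d)\,\chi(M).$$
Thus $I$ is a multiple of $\chi$. ∎

## 5 Conclusion & Future Directions

For immersed manifolds, the difficulty of topological inference is governed by the volume of the region where sheets nearly meet. The homotopy type is learnable for every margin constant exactly when $\alpha>1/k$, with optimal sample exponent $d/(k\alpha-1)$. With no margin, the Euler characteristic remains learnable under uniform sampling with known volume, and it is the only real additive invariant that does, up to scaling.

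Our two bounds differ by a power of $\log A$, and we have not optimized their dependence on $V$. The lower bound does not cover the range $\alpha>D-d$ when $D\le2d$, where faster rates may be possible. Other natural questions concern noisy observations and torsion-valued invariants, such as Stiefel–Whitney numbers, which Theorem 4 does not address.

## Appendix A. Auxiliary Tools

**(A.1) Markov and Remez inequalities.** Let $P$ be a polynomial of degree less than $k$ on a cube $Q\subset\mathbb R^d$ of side $2h$. Let $G\subset Q$ have positive measure. Then
$$\sup_Q\|\nabla P\|\le\frac Ch\sup_Q|P|,\qquad\sup_Q|P|\le\Big(\frac{4d\,|Q|}{|G|}\Big)^{k-1}\sup_G|P|.$$
The second inequality is due to Brudnyi and Ganzburg (1973). Both extend to vector-valued polynomials, with the same constants, by taking inner products with unit vectors.

**(A.2) Random nets.** Under Assumptions 1 and 2, for $t\le1$, the points $Z_1,\dots,Z_n$ fail to form a $t$-net of $M$ with probability at most $CVt^{-d}\exp(-cnt^d/V)$. Indeed, a maximal $t/2$-separated set has at most $CVt^{-d}$ points, and the ball of radius $t/2$ around each has probability at least $ct^d/V$.

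**(A.3) Quantitative Latschev theorem** (Latschev, 2001; Majhi, 2024). Let $M$ be a closed connected Riemannian manifold with sectional curvature at most $\kappa>0$. Let $\Delta$ be the minimum of its convexity radius and $\pi/(4\sqrt\kappa)$. Suppose that a compact metric space $S$ satisfies
$$d_{GH}(S,M)/\xi<t<\Delta/(1+2\xi)$$
for some $0<\xi\le1/14$. Then the Vietoris–Rips complex of $S$ at scale $t$ is homotopy equivalent to $M$.

Under Assumption 1, the Gauss equation allows $\kappa=10^{-4}$. A closed geodesic maps to a closed curve of curvature at most $1/100$, so Fenchel's theorem bounds its length below by $200\pi$. Klingenberg's estimate then gives injectivity radius at least $100\pi$, and hence convexity radius at least $50\pi$. Thus $\Delta\ge25\pi$. We apply the theorem with $t=1$ and $\xi=1/20$ to each component, noting that a correspondence of finite distortion matches components bijectively.

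**(A.4) Gauss–Bonnet–Chern theorem** (Milnor and Stasheff, 1974, Appendix C). Let $M$ be closed and of even dimension $d$. If $\mathsf K$ is the curvature of any metric connection on $TM$, then
$$\chi(M)=(2\pi)^{-d/2}\int_M\operatorname{Pf}(\mathsf K).$$
For non-orientable $M$, the integrand is a density, and the identity follows from the orientation double cover.

**(A.5) Relative Whitney immersion theorem** (see Hirsch, 1976). Let $W$ be a compact $d$-manifold and let $D\ge2d$. An immersion of a neighborhood of $\partial W$ into $\mathbb R^D$ extends, after shrinking the neighborhood, to an immersion of $W$.
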